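\documentclass{amsart}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[top=1in, bottom=1in, left=1.3in, right=1.3in]{geometry}
\numberwithin{equation}{section}

\newcommand{\vK}{\mathbf{K}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bp}{\bar{p}}
\newcommand{\bgm}{\bar{\gamma}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\avg}[1]{\{\!\{#1\}\!\}}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title[A Contraction Proof for DG Optimal Control]{A Contraction Proof of the Discontinuous Galerkin Error Estimate for Darcy Optimal Control with Radon-Measure Tracking and Pointwise Control Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the error estimate of Jeong and Lee for a Darcy optimal control problem with Radon-measure tracking, discretized by the symmetric interior penalty method and piecewise constant controls. The domain is a convex polygon, the control bounds lie in $H^1$, and the meshes are shape-regular quadrilateral meshes whose edges carry no tracking mass. The optimal controls are fixed points of projected gradient steps, and the discrete step is a contraction. This reduces the theorem to one maximum-norm estimate for the state equation, which we prove by an energy argument. No regularity of the adjoint state or of the optimal control is needed, nor any Lagrange multiplier or Aubin--Nitsche argument. For elliptic regularity index $\alpha\in(1/2,1]$, the control converges in $L^2$ and the state in $L^\infty$ at the rate $h^\alpha(1+|\ln h|)^{1/2}$. This implies the known $L^2$ rate $h^{\min\{\alpha,2\alpha-1,1-\epsilon\}}$.
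\end{abstract}

\maketitle

\section{Introduction}

Pressure targets in a porous medium are often prescribed only at wells, along fractures, or in small regions. A tracking term integrated against a measure describes all three situations. The measure then becomes the source of the adjoint equation, so an error analysis that approximates the adjoint state has to deal with its singularities. The purpose of this paper is to show that the analysis can be carried out on the state equation alone.

Let $\Omega\subset\mathbb{R}^2$ be a bounded convex polygon. The problem is to find the pair $(\bp,\bgm)\in H^1_0(\Omega)\times L^2(\Omega)$ that minimizes
\begin{equation}\label{ocp}
J(p,\gamma):=\frac12\int_\Omega|p-p_d|^2\,d\nu+\frac\beta2\int_\Omega|\gamma|^2\,dx
\end{equation}
subject to
\begin{equation}\label{constraints}
-\nabla\cdot(\vK\nabla p)=f+\gamma
\quad\text{and}\quad
\gamma_-\le\gamma\le\gamma_+\qquad\text{in }\Omega .
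\end{equation}
Here $\beta>0$, $f\in L^2(\Omega)$, $\nu$ is a finite nonnegative Radon measure, and $p_d\in L^2(\Omega;\nu)$. The bounds $\gamma_-\le\gamma_+$ belong to $H^1(\Omega)$. The permeability $\vK$ is symmetric, with eigenvalues in a fixed interval $[k_0,k_1]\subset(0,\infty)$.

Jeong and Lee \cite{JL} discretize the state by the symmetric interior penalty discontinuous Galerkin (SIPG) method and the control by piecewise constants. Their main result \cite[Theorem~3.1]{JL} states that, for every $\epsilon>0$,
\begin{equation}\label{JLrate}
\|\bgm-\bgm_h\|_{L^2(\Omega)}+\|\bp-\bp_h\|_{L^2(\Omega)}
\le C h^{\min\{\theta,1-\epsilon\}},\qquad \theta=\min\{\alpha,2\alpha-1\},
\end{equation}
where $\alpha\in(1/2,1]$ is the elliptic regularity index. The hypotheses are recalled in Section~\ref{sec:setting}. Their proof obtains $W^{1,s}$ regularity of the adjoint from the theory of equations with measure data, and transfers it to the control and to the two parts of a Lagrange multiplier. It then combines complementarity relations, Ritz projection estimates in three norms, and an intermediate discrete adjoint.

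Our proof replaces these ingredients by two steps. First, we regard the projection $Q_h$ onto piecewise constants as part of the discrete solution operator. If $G$ and $G_h$ are the exact and SIPG solution operators, one energy estimate and a discrete Sobolev inequality bound $G-G_hQ_h$ from $L^2$ to $L^\infty$. In that estimate $Q_h$ moves onto the test function, so the control need not be smooth. Second, we subtract the projected gradient equations for $\bgm$ and $\bgm_h$. The gradient step is a contraction, and projection onto an interval is Lipschitz in the endpoints as well as in the argument. The change of the bounds from $\gamma_\pm$ to $Q_h\gamma_\pm$ therefore needs no multiplier. The resulting rate, $h^\alpha(1+|\ln h|)^{1/2}$, is better than \eqref{JLrate} for every $\alpha\in(1/2,1]$.

These two steps are the whole proof on quasi-uniform meshes. That is also the case treated by the argument in \cite{JL}, whose Lemma~3.3 uses the global inverse inequality $\|v\|_{L^\infty}\le Ch^{-1}\|v\|_{L^2}$. Since the hypotheses stated there ask only for shape regularity, we add a separate lemma that removes quasi-uniformity.

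Error estimates for control-constrained elliptic problems go back to Falk \cite{Falk}, and bounding the control error by the error of the solution operator is familiar from Hinze's variational discretization \cite{Hinze}. Gaspoz, Kreuzer, Veeser, and Wollner \cite[Section~4]{GKVW} treat control discretization as a perturbation of the control-action operator, as we do. Point tracking with conforming elements and constant bounds is analyzed in \cite{AOS,BMV,BDE}. For piecewise constant controls in two dimensions, \cite{AOS,BMV} obtain the rate $h|\ln h|$, using weighted spaces and Green's function estimates, respectively. For the approach followed in \cite{JL}, see also Brenner and Sung \cite{BS}.

The tools used here are classical, and our contribution is the way they are combined. The contraction is the one in the existence theory for variational inequalities \cite{LS}, and Dafermos \cite{Dafermos} used it to study perturbations of the operator and the feasible set. Transposing a maximum-norm estimate to handle a measure is an idea of Casas \cite{Casas}, used for point tracking in \cite{BDE}. The discrete Sobolev inequality for discontinuous functions is due to Brenner \cite{Brenner}; we include a proof by an integral representation, in the spirit of \cite{GG}. The lemma for general meshes uses Widman's hole-filling technique \cite{Widman}. Related estimates for conforming elements on such meshes can be found in \cite{DGS,DSS}.

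Section~\ref{sec:setting} gives the assumptions, the discretization, and the optimality conditions. Section~\ref{sec:analysis} proves the error estimate, Section~\ref{sec:graded} supplies the lemma for meshes that are not quasi-uniform, and Section~\ref{sec:conclusions} concludes. No result of \cite{JL} is used.

\section{Well-posedness and Discretization}\label{sec:setting}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. Positive constants $c$ and $C$ may depend on the data, the penalty parameter, and the shape regularity, but not on $h$.

\subsection{Meshes, Radon Measure, and Regularity}

Let $\cT_h$ be a shape-regular, edge-to-edge partition of $\Omega$ into closed convex quadrilaterals $T$. Thus the length $h_e$ of each edge $e$ of $T$ is comparable to the diameter $h_T$, and the angles stay away from $0$ and $\pi$. Put $h=\max_Th_T$. The meshes are quasi-uniform if $h_T\ge ch$ for all $T$.

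\begin{assumption}\label{ass:measure}
The union of the mesh edges has $\nu$-measure zero.
\end{assumption}

For the point, curve, and subdomain measures of \cite{JL}, this follows from Assumption~1 of that paper. Our only use of it is that a bounded function $v$ which is continuous inside each element is defined $\nu$-a.e., with
\begin{equation}\label{nu}
\|v\|_{L^2(\Omega;\nu)}\le\nu(\Omega)^{1/2}\|v\|_\infty .
\end{equation}

For $g\in L^2(\Omega)$, let $Gg\in H^1_0(\Omega)$ be the weak solution of $-\nabla\cdot(\vK\nabla Gg)=g$.

\begin{assumption}\label{ass:reg}
The coefficient $\vK$ belongs to $H^2(\Omega)^{2\times2}$ or is constant on each element. For some $\alpha\in(1/2,1]$ and all $g\in L^2(\Omega)$, we have $Gg\in C(\bar\Omega)$ and
\begin{equation}\label{reg}
\|Gg\|_\infty+\Big(\sum_T|Gg|^2_{H^{1+\alpha}(T)}\Big)^{1/2}\le C\|g\| .
\end{equation}
\end{assumption}

Estimate \eqref{reg} follows from $\|Gg\|_{H^{1+\alpha}(\Omega)}\le C\|g\|$. In particular, it follows from the $H^2$ estimate assumed in \cite[Remark~2.1]{JL}.

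\subsection{The Discontinuous Galerkin Method}

Let $\mathbb{Q}_1(T)$ be the usual space of bilinear functions mapped from the reference square. Let $V_h$ be the discontinuous piecewise $\mathbb{Q}_1$ space, $W_h$ the space of piecewise constants, $Q_h$ the $L^2$ projection onto $W_h$, and $\Pi_h$ the nodal $\mathbb{Q}_1$ interpolation operator. We use the standard inverse, Poincar\'e, and interpolation estimates on one element: for $v\in\mathbb{Q}_1(T)$, $u\in H^1(T)$, and $w\in H^{1+\alpha}(T)$,
\begin{gather}
h_T\|v\|_{L^\infty(T)}\le C\|v\|_{L^2(T)},\qquad
h_T\|\nabla v\|_{L^\infty(T)}\le C\|\nabla v\|_{L^2(T)},\label{inverse}\\
\|u-Q_hu\|_{L^2(T)}\le Ch_T\|\nabla u\|_{L^2(T)},\label{poincare}\\
\begin{split}
\|w-\Pi_hw\|_{L^\infty(T)}&+\|\nabla(w-\Pi_hw)\|_{L^2(T)}\\
&+h_T^{1/2}\|\nabla(w-\Pi_hw)\|_{L^2(\partial T)}\le Ch_T^\alpha|w|_{H^{1+\alpha}(T)} .
\end{split}\label{interp}
\end{gather}
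For \eqref{interp}, dilate to $h_T=1$. The left side vanishes for affine $w$, and it is at most $C\|w\|_{H^{1+\alpha}(T)}$ by the embedding and trace theorems. The Bramble--Hilbert lemma \cite{DS} then applies.

On an interior edge $e=T_+\cap T_-$, let $\vn_e$ be the unit normal pointing out of $T_+$, and set $\jump v=v^+-v^-$ and $\avg\vq=\lambda_e\vq^++(1-\lambda_e)\vq^-$. On a boundary edge, $\vn_e$ points outward, $\jump v=v$, and $\avg\vq=\vq$. The SIPG form is
\begin{align*}
a_h(u,v):={}&\sum_T\int_T\vK\nabla u\cdot\nabla v\,dx
+\sum_e\frac{\sigma\kappa_e}{h_e}\int_e\jump u\jump v\,ds\\
&-\sum_e\int_e\big(\avg{\vK\nabla u}\cdot\vn_e\jump v+\avg{\vK\nabla v}\cdot\vn_e\jump u\big)\,ds .
\end{align*}
Any weights $\lambda_e\in[0,1]$ and $\kappa_e\in[k_0,k_1]$ are allowed. The method of \cite{JL}, with $\vK=\kappa\mathbf I$, takes $\lambda_e=\kappa^-/(\kappa^++\kappa^-)$ and the harmonic mean of $\kappa^\pm$ for $\kappa_e$. Define local and global energies by
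\[
N_T(v)^2:=\|\nabla v\|^2_{L^2(T)}+\sum_{e\subset\partial T}h_e^{-1}\|\jump v\|_{L^2(e)}^2,
\qquad \|v\|_h^2:=\sum_TN_T(v)^2 .
\]
For $u,v\in V_h$, \eqref{inverse} gives
\[
\Big|\int_e\avg{\vK\nabla u}\cdot\vn_e\jump v\,ds\Big|
\le C\sum_{T\supset e}\|\nabla u\|_{L^2(T)}\,h_e^{-1/2}\|\jump v\|_{L^2(e)} .
\]
Hence, by Young's inequality, for a fixed and sufficiently large $\sigma$,
\begin{equation}\label{coercive}
a_h(v,v)\ge c\|v\|_h^2,\qquad |a_h(u,v)|\le C\sum_TN_T(u)N_T(v)\qquad\forall u,v\in V_h .
\end{equation}
We take such a $\sigma$ throughout and define $G_hg\in V_h$ by $a_h(G_hg,v)=(g,v)$ for all $v\in V_h$.

\subsection{Discrete Problem and First-Order Optimality Conditions}

The discrete solution $(\bp_h,\bgm_h)\in V_h\times W_h$ minimizes $J(p_h,\gamma_h)$ subject to
\begin{equation}\label{discrete}
p_h=G_h(f+\gamma_h),\qquad Q_h\gamma_-\le\gamma_h\le Q_h\gamma_+ .
\end{equation}
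Once the state is eliminated, each of the two problems minimizes a continuous, strongly convex quadratic functional $j$ over a nonempty closed convex subset $U$ of a Hilbert space, namely $L^2(\Omega)$ or $W_h$. The minimizer $\gamma$ exists, is unique, and satisfies $(\nabla j(\gamma),\eta-\gamma)\ge0$ for all $\eta\in U$. For any $\tau>0$, this inequality says that $\gamma$ is the projection of $\gamma-\tau\nabla j(\gamma)$ onto $U$. In both problems the projection acts pointwise, through $\PP_{[a,b]}(t):=\min\{b,\max\{a,t\}\}$.

Consider the bounded operators
\[
A:=G,\qquad A_h:=G_hQ_h\qquad\text{from }L^2(\Omega)\text{ to }L^2(\Omega;\nu),
\]
and their Hilbert space adjoints. Since $A_h=A_hQ_h$, the range of $A_h^*$ lies in $W_h$. The optimality conditions are therefore, for every $\tau>0$,
\begin{subequations}\label{fixed}
\begin{align}
\bgm&=\PP_{[\gamma_-,\gamma_+]}\big((1-\tau\beta)\bgm-\tau A^*(\bp-p_d)\big),\\
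\bgm_h&=\PP_{[Q_h\gamma_-,Q_h\gamma_+]}\big((1-\tau\beta)\bgm_h-\tau A_h^*(\bp_h-p_d)\big).
\end{align}
\end{subequations}

\section{Convergence Analysis}\label{sec:analysis}

Put $\ell_h:=(1+|\ln h|)^{1/2}$. We prove the discrete Sobolev inequality, then compare the solution operators, and finally compare the two equations \eqref{fixed}.

\begin{lem}[cf.\ \cite{Brenner}]\label{lem:sobolev}
On quasi-uniform meshes, $\|v\|_\infty\le C\ell_h\|v\|_h$ for all $v\in V_h$.
\end{lem}

\begin{proof}
Fix an element $T_0$ and a disc $B\subset T_0$ with center $x_0$ and radius $\rho\ge ch_{T_0}$. Set
\[
d(x):=\max\{\rho,|x-x_0|\},\qquad d_T:=\min_Td,\qquad \vb(x):=\frac{x-x_0}{2\pi d(x)^2}.
\]
The field $\vb$ is Lipschitz, $|\vb|\le1/d$, and $\nabla\cdot\vb=\mathbf 1_B/|B|$. Integrating by parts on each element,
\[
\frac1{|B|}\int_Bv\,dx=-\sum_T\int_T\vb\cdot\nabla v\,dx+\sum_e\int_e\vb\cdot\vn_e\jump v\,ds .
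\]
By \eqref{inverse}, the oscillation of $v$ on $T_0$ is at most $CN_{T_0}(v)$. Hence
\begin{equation}\label{potential}
\|v\|_{L^\infty(T_0)}\le C\sum_T\frac{h_T}{d_T}N_T(v).
\end{equation}
Fix $c>0$. If $d_T\ge ch$, then $\max\{h,|x-x_0|\}\le d_T+h\le Cd_T$ on $T$, so
\begin{equation}\label{log}
\sum_{T:\,d_T\ge ch}\frac{h_T^2}{d_T^2}\le C\int_\Omega\frac{dx}{\max\{h,|x-x_0|\}^2}\le C\ell_h^2 .
\end{equation}
So far only shape regularity has been used. On quasi-uniform meshes, $d_T\ge\rho\ge ch$ for every $T$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{The Solution Operators}

\begin{lem}\label{lem:state}
Under Assumption~\ref{ass:reg}, for all $g,\eta\in L^2(\Omega)$,
\[
\|G(g+\eta)-G_h(g+Q_h\eta)\|_\infty\le Ch^\alpha\ell_h\big(\|g\|+\|\eta\|\big).
\]
\end{lem}

\begin{proof}
We may assume $\|g\|+\|\eta\|=1$. Set
\[
w:=G(g+\eta),\qquad \xi:=G_h(g+Q_h\eta)-\Pi_hw\in V_h,\qquad \vq:=\vK\nabla(w-\Pi_hw).
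\]
The flux $\vK\nabla w$ has divergence in $L^2(\Omega)$ and lies elementwise in $H^\alpha$ with $\alpha>1/2$. Its normal trace on each edge is thus a single-valued $L^2$ function, and for $v\in V_h$ Green's formula gives
\[
(g+\eta,v)=\sum_T\int_T\vK\nabla w\cdot\nabla v\,dx-\sum_e\int_e\avg{\vK\nabla w}\cdot\vn_e\jump v\,ds .
\]
Since $\jump{\Pi_hw}=0$ on every edge and $Q_h$ is self-adjoint, it follows that
\[
a_h(\xi,v)=(\eta,Q_hv-v)+\sum_T\int_T\vq\cdot\nabla v\,dx-\sum_e\int_e\avg\vq\cdot\vn_e\jump v\,ds .
\]
By \eqref{poincare} and \eqref{interp}, with $m_T:=C\big(\|\eta\|_{L^2(T)}+|w|_{H^{1+\alpha}(T)}\big)$, and by \eqref{reg},
\begin{equation}\label{residual}
|a_h(\xi,v)|\le\sum_Th_T^\alpha m_TN_T(v)\quad\forall v\in V_h,\qquad\sum_Tm_T^2\le C .
\end{equation}
The choice $v=\xi$ gives $\|\xi\|_h\le Ch^\alpha$. On quasi-uniform meshes, Lemma~\ref{lem:sobolev} now yields $\|\xi\|_\infty\le Ch^\alpha\ell_h$. (On other shape-regular meshes, this bound is Lemma~\ref{lem:graded}.) Finally, $\|w-\Pi_hw\|_\infty\le Ch^\alpha$ by \eqref{interp} and \eqref{reg}.
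\end{proof}

\subsection{Error Estimates}

\begin{thm}\label{thm:main}
Let the meshes be shape-regular, let $\sigma$ be sufficiently large, and let Assumptions~\ref{ass:measure} and~\ref{ass:reg} hold. Then the solutions of \eqref{ocp}--\eqref{constraints} and of the discrete problem \eqref{discrete} satisfy
\begin{equation}\label{main}
\|\bgm-\bgm_h\|_{L^2(\Omega)}+\|\bp-\bp_h\|_{L^\infty(\Omega)}\le C_\beta\,h^\alpha(1+|\ln h|)^{1/2},
\end{equation}
with $C_\beta$ independent of $h$. In particular, \eqref{JLrate} holds for every $\epsilon>0$.
\end{thm}

\begin{proof}
Let $\chi:=\bgm-\bgm_h$ and $\tilde p_h:=G_h(f+Q_h\bgm)$, so that $\tilde p_h-\bp_h=G_hQ_h\chi$. Lemma~\ref{lem:state}, together with \eqref{nu}, \eqref{reg}, and the boundedness of $h^\alpha\ell_h$, gives
\begin{equation}\label{three}
\|\bp-\tilde p_h\|_\infty+\|A-A_h\|\le Ch^\alpha\ell_h,\qquad
\|G_hQ_h\chi\|_\infty\le C\|\chi\|,\qquad\|A_h\|\le C .
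\end{equation}
We can write
\[
A^*(\bp-p_d)-A_h^*(\bp_h-p_d)=A_h^*A_h\chi+r,\qquad
r:=(A-A_h)^*(\bp-p_d)+A_h^*(\bp-\tilde p_h),
\]
and $\|r\|\le Ch^\alpha\ell_h$ by \eqref{three} and \eqref{nu}.

Subtract the equations \eqref{fixed}, use the elementary inequality
\[
|\PP_{[a,b]}(t)-\PP_{[a',b']}(t')|\le|t-t'|+|a-a'|+|b-b'|,
\]
and note that $\|\gamma_\pm-Q_h\gamma_\pm\|\le Ch$ by \eqref{poincare}. The result is
\[
\|\chi\|\le\big\|\big((1-\tau\beta)I-\tau A_h^*A_h\big)\chi\big\|+\tau\|r\|+Ch .
\]
Choose $\tau=(\beta+\|A_h\|^2)^{-1}$. The operator acting on $\chi$ then equals $\tau(\|A_h\|^2I-A_h^*A_h)$. It is self-adjoint and lies between $0$ and $(1-\tau\beta)I$, so its norm is at most $1-\tau\beta$. Therefore
\[
\beta\|\chi\|\le\|r\|+C(\beta+\|A_h\|^2)h\le Ch^\alpha\ell_h .
\]
The state estimate follows from $\bp-\bp_h=(\bp-\tilde p_h)+G_hQ_h\chi$ and \eqref{three}. This proves \eqref{main}.

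Finally, $\min\{\theta,1-\epsilon\}<\alpha$, because $2\alpha-1<\alpha$ if $\alpha<1$, and $1-\epsilon<\alpha$ if $\alpha=1$. Hence $h^\alpha\ell_h\le Ch^{\min\{\theta,1-\epsilon\}}$, and \eqref{JLrate} follows.
\end{proof}

\section{Meshes That Are Not Quasi-Uniform}\label{sec:graded}

This section is needed only when some elements are much smaller than $h$. For those near $x_0$, we control their share of \eqref{potential} by showing that the energy of $\xi$ decays geometrically on shrinking discs.

We use the Sobolev--Poincar\'e inequality for functions of bounded variation \cite[Section~3.4]{AFP}: if $D\subset\mathbb{R}^2$ is a bounded connected Lipschitz domain and $u\in BV(D)$ has mean $u_D$ and total variation $\operatorname{Var}(u;D)$, then
\begin{equation}\label{BV}
\|u-u_D\|_{L^2(D)}\le C\operatorname{Var}(u;D).
\end{equation}
The constant is unchanged by translating or dilating $D$. If $u$ vanishes on a set $Z\subset D$ with $|Z|\ge c|D|$, then $u_D$ may be replaced by $0$, because $|u_D||Z|^{1/2}\le\|u-u_D\|_{L^2(D)}$.

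\begin{lem}\label{lem:graded}
On shape-regular meshes, any $\xi\in V_h$ satisfying \eqref{residual} obeys $\|\xi\|_\infty\le Ch^\alpha\ell_h$.
\end{lem}

\begin{proof}
Fix $T_0$, $x_0$, $\rho$, and $d$ as in the proof of Lemma~\ref{lem:sobolev}. Let $B_t$ be the open disc of radius $t$ about $x_0$, and let $\omega_T$ be the union of the elements that touch $T$, including $T$.

Touching elements have comparable diameters, so $h_T\le C\rho$ if $T$ touches $T_0$. Otherwise, consider the continuous piecewise $\mathbb{Q}_1$ function equal to $1$ at the vertices of $T$ and to $0$ at all other vertices. It equals $1$ on $T$, vanishes on $T_0$, and has Lipschitz constant at most $C/h_T$, so $\operatorname{dist}(T,T_0)\ge ch_T$. In both cases $h_T\le Cd_T$. As $d$ is $1$-Lipschitz, there is a constant $M\ge1$, depending only on the shape regularity, with
\begin{equation}\label{M}
\max_{\omega_T}d\le M\min_{\omega_T}d\qquad\forall T\in\cT_h .
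\end{equation}

\smallskip\noindent\textbf{Energy decay.}
Put $E(t):=\sum_{T\subset B_t}N_T(\xi)^2$ and $\Lambda:=4M^3$. We claim that
\begin{equation}\label{hole}
E(t)\le C_0\big(t^{2\alpha}+X^2\big),\qquad\text{where } X^2:=E(\Lambda t)-E(t).
\end{equation}
For $t\le\rho$ we have $E(t)=0$, so let $t>\rho$. Extend $\xi$ by zero outside $\Omega$, and let $D:=\{t<|x-x_0|<3M^2t\}$. If $B_{2M^2t}\subset\Omega$, let $\mu$ be the mean of $\xi$ over $D$. Otherwise let $\mu=0$. In that case convexity gives a half-plane outside $\Omega$ within distance $2M^2t$ of $x_0$, so $\xi$ vanishes on a fixed fraction of $D$. By \eqref{M}, the elements meeting $D$ are contained in $B_{\Lambda t}$ but not in $B_t$. In both cases, therefore, \eqref{BV} gives
\begin{equation}\label{annulus}
\|\xi-\mu\|_{L^2(D)}\le C\sum_{T\cap D\ne\emptyset}h_TN_T(\xi)\le CtX .
\end{equation}

Let $\varphi$ equal $1$ on $B_{Mt}$, vanish outside $B_{2Mt}$, and be affine in $|x-x_0|$ in between. Split $\xi=\mu+v+u$, where
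\[
v:=(Q_h\varphi)(\xi-\mu)\in V_h,\qquad u:=(1-Q_h\varphi)(\xi-\mu)\in V_h .
\]
If $\varphi\equiv0$ on $\omega_T$, then $N_T(v)=0$. Any other $T$ lies in $B_{2M^2t}$ by \eqref{M}, so it has $h_T\le Ct$, and it has a boundary edge only if $\mu=0$. Thus \eqref{coercive} and \eqref{residual} give
\[
a_h(\mu,v)=0,\qquad |a_h(\xi,v)|\le Ct^\alpha\|v\|_h .
\]
The product $N_T(u)N_T(v)$ vanishes if $\varphi\equiv0$ or $\varphi\equiv1$ on $\omega_T$. The remaining elements lie in $D$, by \eqref{M}. On each edge of such an element $T$, both $|\jump v|$ and $|\jump u|$ are at most $|\jump\xi|+C(h_T/t)\big|\xi|_T-\mu\big|$. By \eqref{inverse},
\[
N_T(u)+N_T(v)\le C\big(N_T(\xi)+t^{-1}\|\xi-\mu\|_{L^2(T)}\big).
\]
With \eqref{coercive} and \eqref{annulus}, this yields $|a_h(u,v)|\le CX^2$. Consequently
\[
c\|v\|_h^2\le a_h(v,v)=a_h(\xi,v)-a_h(u,v)\le Ct^\alpha\|v\|_h+CX^2 .
\]
If $T\subset B_t$, then $\varphi\equiv1$ on $\omega_T$ and $N_T(v)=N_T(\xi)$. So $E(t)\le\|v\|_h^2$, and \eqref{hole} follows.

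\smallskip\noindent\textbf{Summation over scales.}
Adding $C_0E(t)$ to both sides of \eqref{hole} gives $E(t)\le q^2E(\Lambda t)+t^{2\alpha}$, where $q:=(C_0/(1+C_0))^{1/2}<1$. Let $t_k:=\Lambda^{-k}h$ and $y_k:=E(t_k)^{1/2}$. Then $y_{k+1}\le qy_k+t_{k+1}^\alpha$, and $y_0\le\|\xi\|_h\le Ch^\alpha$ by \eqref{coercive} and \eqref{residual}. Hence $\sum_{k\ge0}y_k\le Ch^\alpha$.

Now apply \eqref{potential} to $\xi$. The elements not contained in $B_h$ have $d_T\ge h/M$, so by \eqref{log} they contribute at most $C\ell_h\|\xi\|_h$. The elements contained in $B_{t_k}$ but not in $B_{t_{k+1}}$ have $d_T\ge t_{k+1}/M$ and $\sum h_T^2\le Ct_k^2$, so they contribute at most $Cy_k$. Altogether $\|\xi\|_{L^\infty(T_0)}\le Ch^\alpha\ell_h$, uniformly in $T_0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The error estimate of Jeong and Lee follows from a maximum-norm bound for the state equation and the contraction property of a projected gradient step. The tracking measure enters only through \eqref{nu}, so points, curves, and subdomains need no separate treatment. Under Assumptions~\ref{ass:measure} and~\ref{ass:reg}, the argument gives the rate $h^\alpha(1+|\ln h|)^{1/2}$ on shape-regular meshes, with the state measured in the maximum norm. It does not address the higher $L^2$ rate $h^{2\alpha}$ for the state that is suggested in \cite{JL}.

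\end{document}
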